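# Stochastic Steiner Trees with Few Distinct Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rooted two-stage stochastic Steiner tree problem (SSTP) with a connected first stage and an explicit list of scenarios. It is known to be fixed-parameter tractable if each terminal is counted once for every scenario that contains it. We ask what happens if each terminal is counted only once, and we answer this for second-stage costs that are proportional across the scenarios. With $t$ distinct terminals and $K$ distinct terminal sets, an optimal solution can be found in time $2^{O(K\log(1+2^t/K))}\le 2^{O(2^t)}$, and a $(1+\varepsilon)$-approximation in time $2^{t^{2^{O(1/\varepsilon)}}}$, each times a fixed polynomial in the input size. Unless FPT = W[1], none of these three $O$'s can be replaced by $o$, even if all edge costs exactly double in the second stage.

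## 1 Introduction

Connecting $t$ terminals in a weighted graph as cheaply as possible is known as the Steiner tree problem (STP). Dreyfus and Wagner [7] solved it in time $3^t$ times a polynomial. The base was later lowered to $2+\delta$ by Fuchs et al. [10] and, for small integer costs, to $2$ by Björklund et al. [2].

In the two-stage stochastic Steiner tree problem (SSTP), a tree is built from a root before the terminals are known. Then one of several scenarios occurs, and its terminals must be joined to the tree at second-stage prices. The goal is to minimize the expected cost. Ravi and Sinha [19] observed that unrelated prices in different scenarios make this as hard as the group Steiner tree problem. Most work on approximation therefore ties the prices together. Gupta et al. consider a single inflation factor [13], one factor per scenario [14], and one arbitrary cost function per stage [12]. In all three models, the second-stage cost functions are *proportional* to each other.

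Kurz, Mutzel, and Zey [16] reduced SSTP to the directed Steiner tree problem. For $n$ nodes and $K$ scenarios with arbitrary costs, they obtained the running time $O(3^{t^*}(Kn)^3)$, where $t^*$ is the sum of the sizes of all terminal sets. Zey [21] gives an overview of other exact methods.

The parameter $t^*$ counts a customer again in every scenario in which it appears. A planner with few potential customers and a detailed forecast would prefer the number $t$ of *distinct* terminals. For arbitrary costs this parameter does not help, as already $t=1$ is NP-hard. For proportional costs, scenarios with equal terminal sets can be merged. Then $K<2^t$, and [16] yields the parameter dependence $2^{O(Kt)}\le 2^{O(t2^t)}$. We know of no better bound in terms of $t$ and $K$, and of no earlier evidence against a dependence of $2^{O(t)}$.

Assuming FPT ≠ W[1], we determine the right dependence for proportional costs.

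- The optimal exponent for exact algorithms is $\Theta(K\log(1+2^t/K))$, which is $\Theta(2^t)$ in the worst case (Theorems 1 and 3). The lower bound holds separately for every sufficiently regular growth rate of $K$. Thus the exponent $Kt$ has the right order for $K\le 2^{(1-\delta)t}$, but not for $K=2^{t-o(t)}$.
- Allowing an error of $\varepsilon$ makes the exponent a polynomial in $t$. If the remaining factor is a fixed polynomial in the input size, the optimal degree is $2^{\Theta(1/\varepsilon)}$ (Theorems 4 and 5).

Both algorithms rest on one observation. For a fixed first stage, the best response of a scenario does not depend on its probability. Hence an *unweighted* count of the pieces used by all scenarios suffices to recover a best response for each of them. This is a combinatorial form of the fact that a vertex of a Minkowski sum decomposes uniquely, cf. [11].

Double-exponential lower bounds for other problems in NP were given by Cygan et al. [5] and Foucaud et al. [9] under the Exponential Time Hypothesis. We share with them the idea of naming objects by subsets of a logarithmic ground set. We avoid that hypothesis, as a refutation has recently been proposed (cf. [20]). Running-time lower bounds under the weaker assumption FPT ≠ W[1] are studied by Molter [18]. The step from subexponential time to fixed-parameter tractability that we use goes back to Cai and Juedes [4].

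## 2 Definitions

An instance $I$ of SSTP consists of a connected undirected graph $G=(V,E)$ with $n$ nodes, a root $r$, first-stage costs $c^0$, and a list of scenarios. Scenario $i$ has a terminal set $T^i\subseteq V\setminus\{r\}$, a probability $p^i$, and second-stage costs $c^i$. All numbers are nonnegative rationals in binary, and $|I|$ is the input size. A solution consists of a tree $F$ containing $r$, possibly without edges, and edge sets $R^i$ such that $F\cup R^i$ connects $T^i$ to $r$. Its cost is $c^0(F)+\sum_i p^ic^i(R^i)$.

In this generality, one terminal $z$ suffices to express Set Cover, cf. [19]. Make every set a node adjacent to $r$ and $z$, and every element a scenario. Edges at $r$ cost 1 in the first stage. The edge from a set to $z$ is free in the scenarios of its elements. All other costs are prohibitive.

The costs are *proportional* if $c^i=\sigma^ic$ for a common function $c$, which need not be related to $c^0$. The instance has *inflation 2* if $c=c^0$ and all $\sigma^i=2$. From now on, costs are proportional.

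Let $\mathcal S$ be the family of distinct nonempty terminal sets, $K=|\mathcal S|$, $T=\bigcup\mathcal S$, and $t=|T|$. We treat each $S\in\mathcal S$ as one scenario with *weight* $w_S=\sum_{i:T^i=S}p^i\sigma^i$. Let $g(U,A)$ be the minimum $c$-cost of an edge set that connects every node of $A$ to some node of $U$. We have to minimize
$$c^0(F)+\sum_{S\in\mathcal S}w_S\,g(V(F),S). \tag{1}$$
Conversely, any positive weights can be realized by suitable $p^i$ and $\sigma^i$.

We write $\operatorname{st}(A)$ for the minimum $c$-cost of a tree containing $A$, and $\operatorname{st}(v,A)$ for $\operatorname{st}(A\cup\{v\})$. The Dreyfus-Wagner algorithm computes these values for all $A\subseteq T$ and $v\in V$ in time $3^t|I|^{O(1)}$. An inclusion-minimal edge set connecting $A$ to $U$ is a forest with one node of $U$ in each tree. Therefore,
$$g(U,A)=\min_{\varphi:A\to U}\ \sum_{v\in U}\operatorname{st}(v,\varphi^{-1}(v)). \tag{2}$$

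Logarithms are binary, and we put
$$\Lambda=\Lambda(t,K)=K\log(1+2^t/K).$$
This function increases in both arguments. For $1\le K\le 2^t$ it satisfies $\max\{t,K\}\le\Lambda\le\min\{2^t,K(t+1)\}$.

FPT = W[1] holds if and only if a clique of size $\kappa$ in a graph with $N$ nodes can be detected in time $f(\kappa)N^{O(1)}$ [6]. As usual, functions in running-time bounds are computable and $o(\cdot)$ is effective. Each lemma and theorem below is stated at the end of the argument that proves it.

## 3 Solving SSTP with Proportional Costs

A *state* is a tuple $\mathbf A=(A_S)_{S\in\mathcal S}$ with $A_S\subseteq S$. It records which terminals of each scenario are served by some part of the first-stage tree. There are $2^{t^*}$ states. We first show that $2^{O(\Lambda)}$ of them suffice, and then run a Dreyfus-Wagner recursion on these.

The *profile* of $\mathbf A$ is the ordered pair of multisets
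$$\{A_S\mid S\in\mathcal S\}\quad\text{and}\quad\{S\setminus A_S\mid S\in\mathcal S\}.$$
The number of profiles is at most
$$\binom{2^t+K-1}{K}^2\le \big(e(1+2^t/K)\big)^{2K}\le 2^{5\Lambda}.$$
We call a state *rigid* if no other state has the same profile.

We compute a list $\mathcal L$ containing all rigid states by adding one scenario at a time. In each step, we extend the stored partial states by all subsets of the next scenario and keep one partial state per profile. If a prefix of a state shares its profile with a different prefix, exchanging the two shows that the state is not rigid. Hence all rigid states survive. We have $|\mathcal L|\le2^{5\Lambda}$, and the computation takes time $2^{O(\Lambda)}$.

Now fix an optimal first-stage tree $F^*$, rooted in $r$, and number the nodes by a bijection $\iota:V\to\{0,\dots,n-1\}$. For $A\subseteq T$ and $\varphi:A\to V(F^*)$, let
$$\operatorname{key}(\varphi)=\Big(\sum_v\operatorname{st}(v,\varphi^{-1}(v)),\ \sum_{a\in A}\iota(\varphi(a))\,n^{\iota(a)}\Big).$$
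Keys are added componentwise and compared lexicographically. Different maps with the same domain have different keys. If two maps have disjoint domains and disjoint images, the key of their union is the sum of their keys.

Let $\varphi_S:S\to V(F^*)$ be the map with the smallest key. By (2), it describes an optimal second stage for $S$. For $W\subseteq V(F^*)$, let $\mathbf A(W)$ be the state with $A_S=\varphi_S^{-1}(W)$.

We claim that $\mathbf A(W)$ is rigid. Let $\mathbf A'$ have the same profile. Then there are permutations $\alpha,\beta$ of $\mathcal S$ with
$$A'_S=A_{\alpha(S)}\quad\text{and}\quad S\setminus A'_S=\beta(S)\setminus A_{\beta(S)}.$$
Define $\psi_S:S\to V(F^*)$ to agree with $\varphi_{\alpha(S)}$ on $A'_S$ and with $\varphi_{\beta(S)}$ on $S\setminus A'_S$. The first piece takes values in $W$, and the second takes values outside $W$. Since the pieces have only been redistributed,
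$$\sum_S\operatorname{key}(\psi_S)=\sum_S\operatorname{key}(\varphi_S).$$
But $\operatorname{key}(\psi_S)\ge\operatorname{key}(\varphi_S)$ for every $S$, so all these inequalities are equalities. Thus $\psi_S=\varphi_S$ and $A'_S=\psi_S^{-1}(W)=A_S$. This proves the claim and the following lemma.

**Lemma 1.** *For every $W\subseteq V(F^*)$, the list $\mathcal L$ contains $\mathbf A(W)$.*

Remove the all-empty state from $\mathcal L$, and let $d^0$ denote distances with respect to $c^0$. For $v\in V$ and $\mathbf A\in\mathcal L$, in order of increasing $\sum_S|A_S|$, we compute
$$D(v,\mathbf A)=\min_{u\in V}\Big(d^0(v,u)+\min\Big\{\sum_Sw_S\operatorname{st}(u,A_S),\ \min_{\mathbf B,\mathbf C}\big(D(u,\mathbf B)+D(u,\mathbf C)\big)\Big\}\Big).$$
The innermost minimum ranges over all $\mathbf B,\mathbf C\in\mathcal L$ such that each $A_S$ is the disjoint union of $B_S$ and $C_S$.

Unfolding the recursion and collecting its shortest paths gives a connected subgraph $F$ that contains $v$ and satisfies $c^0(F)+\sum_Sw_S\,g(V(F),A_S)\le D(v,\mathbf A)$. In particular, the entry for $r$ and the full state $(S)_{S\in\mathcal S}$ yields a feasible solution of at most that cost.

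For the converse, let $U$ be the union of the images of all $\varphi_S$. We show that
$$D(v,\mathbf A(W))\le c^0(F')+\sum_{u\in W}\sum_Sw_S\operatorname{st}(u,\varphi_S^{-1}(u)) \tag{3}$$
whenever $\emptyset\ne W\subseteq U$ and $F'$ is a subtree of $F^*$ that contains $W$ and has topmost node $v$. We use induction on $|W|$. If $W=\{u\}$, the first alternative of the recursion gives (3).

Otherwise, let $u$ be the lowest common ancestor of $W$. If $u\in W$, put $W_1=\{u\}$. If not, let $W_1$ consist of the nodes of $W$ in one child branch of $u$ that meets $W$. Both $W_1$ and $W_2=W\setminus W_1$ are nonempty. They lie in edge-disjoint subtrees of $F'$ with topmost node $u$, and these subtrees share no edge with the path from $v$ to $u$. By Lemma 1, the recursion considers the split into $\mathbf A(W_1)$ and $\mathbf A(W_2)$ at $u$. The induction hypothesis now gives (3).

For $W=U$ and $F'=F^*$, the state in (3) is the full state and the right-hand side is the optimal value. Filling the table takes $|\mathcal L|^2|I|^{O(1)}$ steps. We arrive at our first main result.

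**Theorem 1.** *SSTP with proportional costs, $t$ distinct terminals, and $K$ distinct terminal sets can be solved in time $2^{O(K\log(1+2^t/K))}|I|^{O(1)}$, and hence in time $2^{O(2^t)}|I|^{O(1)}$.*

## 4 Limits to Improvements

### 4.1 Selections

In all our reductions, the first stage makes choices for $q$ *players*. Each player has its own nonempty set of *options*, and a *selection* picks one option per player.

The *selector* is a graph with nodes $r=z_0,z_1,\dots,z_q=z$ and one further node per option. Every option of player $i$ is joined to $z_{i-1}$ and $z_i$ by edges of cost $M>0$. The simple $r$-$z$ paths in the selector correspond to the selections. We call them *selection paths*. Each costs $2qM$.

We will extend the selector to instances with inflation 2 that satisfy two conditions:

- (a) Every simple $r$-$z$ path other than a selection path costs at least $4qM$.
- (b) The scenario $\{z\}$ has weight $3/2$. The other scenarios, called *light*, have total weight $1/2$.

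Consider any solution of such an instance. Moving the second-stage edges of $\{z\}$ to the first stage does not increase the cost. The first stage then contains a simple $r$-$z$ path $\Pi$. Moving all other first-stage edges to the second stage of every light scenario does not increase the cost either.

If $\Pi$ is not a selection path, we move it to the light scenarios as well and buy any selection path instead. This changes the cost by at most $2qM-c(\Pi)/2\le0$. We conclude:

**Lemma 2.** *Under (a) and (b), some selection path is an optimal first stage.*

### 4.2 Offers

Let $\mathcal S'$ be a family of nonempty sets with positive integer multiplicities $u_S$. Give every option a list of *offers*. An offer is a subset of $\bigcup\mathcal S'$ with a nonnegative integer price. For a selection $\xi$, let $\operatorname{val}_\xi(S)$ be the minimum total price of offers of selected options that together cover $S$. We assume that such a cover always exists.

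We turn these data into an SSTP instance. Let $M$ be one plus the sum of all prices, and let $L=2qM$. Add the elements of $\bigcup\mathcal S'$ to the selector as new nodes, and add one *hub* per offer. The hub is joined to its option by a *stem*, whose cost is the price, and to each offered element by a *leg* of cost $L$. The light scenarios are the sets in $\mathcal S'$, with weights proportional to $u_S$. An $r$-$z$ path that leaves the selector uses at least two legs, so (a) holds.

For the path $\Pi$ of a selection $\xi$ and $S\in\mathcal S'$, we claim
$$g(V(\Pi),S)=|S|L+\operatorname{val}_\xi(S).$$
The stems of a cheapest cover and one leg per terminal achieve this value, which is less than $|S|L+M$. Every terminal needs a leg of its own. Hence an optimal second stage has exactly one leg at each terminal of $S$, no other legs, and no selector edge. No path in it can pass through an element. Each terminal must therefore reach $\Pi$ by its leg and a stem at a selected option. The corresponding offers cover $S$, which proves the claim. Together with Lemma 2, this gives:

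**Lemma 3.** *Computing $\min_\xi\sum_{S\in\mathcal S'}u_S\operatorname{val}_\xi(S)$ reduces in polynomial time to SSTP with inflation 2, $|\bigcup\mathcal S'|+1$ terminals, and $|\mathcal S'|+1$ scenarios.*

As a first application, take a 3-CNF formula with $m$ clauses. The players are its variables, and their options are the literals. Name the clauses by distinct nonempty subsets $P$ of a set of size $\lceil\log(m+1)\rceil$. These names form $\mathcal S'$, with multiplicities 1. Every literal offers every name $P$, at price $2|P|+2$ if it satisfies the clause and $2|P|+3$ otherwise.

Covering $P$ by a proper superset or by several offers costs at least $2|P|+4$. So $\operatorname{val}_\xi(P)$ is $2|P|+2$ if $\xi$ satisfies the clause, and $2|P|+3$ otherwise. The optimal value thus decides satisfiability.

**Theorem 2.** *SSTP with inflation 2 and polynomially bounded integer costs is NP-hard for $t=O(\log n)$. In particular, it cannot be solved in time $2^{O(t)}|I|^{O(1)}$ unless P = NP.*

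### 4.3 Wires

In the last reduction, a scenario carries a single bit. To match Theorem 1, it has to carry about $\log(1+2^t/K)$ bits.

Let $H$ be a graph with nodes $0,\dots,N-1$ and at least one edge. Let $\kappa\ge3$ and $\ell=\lceil\log N\rceil$. We introduce one player for each pair $\{i,j\}\subseteq\{1,\dots,\kappa\}$. Its options are the assignments of two adjacent nodes of $H$ to $i$ and $j$.

Any two players that share an index are linked by a *wire*. We call one of them its *sender* and the other its *listener*. The *message* of an option on this wire is the node that it assigns to the shared index. A selection is *consistent* if the two messages agree on every wire. Such a selection exists if and only if $H$ has a clique of size $\kappa$. The numbers $q$ of players and $Q$ of wires depend only on $\kappa$.

We compare messages by expanding a squared difference, a device used for example by Abboud et al. [1]. Let $a,b,d$ be positive integers with
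$$Qd<2^a\quad\text{and}\quad db\ge\ell. \tag{4}$$
Put $B=2^{db}$, $J=\sum_{j=0}^{d-1}2^{bj}<B$, and $\Delta=4B^3$. For all wires $\nu$ and $0\le j<d$, choose distinct nonempty subsets $P_{\nu,j}$ of a common set of size $a$. We call them *addresses*. Each wire also gets private elements $x_{\nu,0},\dots,x_{\nu,b}$. The family $\mathcal S'$ consists of the sets
$$S_{\nu,j}=P_{\nu,j}\cup\{x_{\nu,0},\dots,x_{\nu,b}\}$$
with multiplicities $2^{bj}$. The offers for wire $\nu$ are as follows.

- Consider a sender option with message $y=\sum_{j<d}y_j2^{bj}$, where $0\le y_j<2^b$. For each $j$, it offers $P_{\nu,j}\cup\{x_{\nu,i}\mid i<b,\ \text{bit } i \text{ of } y_j\text{ is }0\}$ at price $(|P_{\nu,j}|+1)\Delta+(B-y)^2$.
- A listener option with message $y'$ offers $\{x_{\nu,i}\}$ at price $2^{i+1}J(B-y')$ for each $i<b$, and $\{x_{\nu,b}\}$ at price $y'^2$.

Fix a selection $\xi$ with messages $y,y'$ on $\nu$, and let $P=P_{\nu,j}$. We can cover $S_{\nu,j}$ by the sender's offer with address $P$ and the listener's offers for the missing elements. This costs
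$$(|P|+1)\Delta+(B-y)^2+2Jy_j(B-y')+y'^2<(|P|+2)\Delta. \tag{5}$$
Only sender offers contain address elements. A cover that uses several sender offers, or one whose address properly contains $P$, costs at least $(|P|+2)\Delta$. So the cheapest cover uses the offer with address $P$ and no other sender offer. The listener's offers are then forced, and $\operatorname{val}_\xi(S_{\nu,j})$ is the left-hand side of (5).

Summing with the multiplicities, wire $\nu$ contributes a term independent of $\xi$ plus
$$J\big((B-y)^2+2y(B-y')+y'^2\big)=JB^2+J(y-y')^2.$$
By Lemma 3, we can therefore decide whether a consistent selection exists by solving one SSTP instance. It has at most $1+a+Q(b+1)$ terminals and $Qd+1$ scenarios.

It remains to choose the parameters. Let $K(t)$, $t\ge2$, be an integer function computable in time polynomial in $t$, with $2\le K(t)<2^t$ and $K(t+1)\le c_0K(t)$ for a constant $c_0\ge2$. We call such a function *regular*. Since $K\log(1+X/K)$ is increasing and homogeneous in $(K,X)$, the value $\Lambda(t,K(t))$ grows by a factor of at most $c_0$ when $t$ increases by one.

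Let $C=Q^22^{2Q+5}$, and take the least $t$ with $\Lambda(t,K(t))\ge C\ell$. With $K=K(t)$, we have $C\ell\le\Lambda\le c_0C\ell$. There are two cases.

*Case 1: $t>Q(\ell+2)$.* Take $a=Q$, $b=\ell$, $d=1$, and singleton addresses. The sets $S_{\nu,0}$ are pairwise disjoint and have multiplicity 1, and each offer lies in one of them. Replacing them by their union does not change the objective. This leaves two scenarios and $Q(\ell+2)+1\le t$ terminals.

*Case 2: $t\le Q(\ell+2)$.* Then $C\ell\le K(t+1)\le4Q\ell K$, so $K\ge Q2^{2Q+3}$. Take
$$a=\lfloor\log K\rfloor-2Q-1,\qquad b=1+\Big\lfloor\frac{t-\lfloor\log K\rfloor}{Q}\Big\rfloor,\qquad d=\Big\lfloor\frac{2^a-1}{Q}\Big\rfloor.$$
There are at most $t$ terminals and at most $2^a\le K$ scenarios. Since $2^a>K/2^{2Q+2}\ge2Q$, we have
$$d\ge\frac{2^a}{2Q}\ge\frac{K}{Q2^{2Q+3}},\qquad b\ge\frac{t+1-\lfloor\log K\rfloor}{Q}\ge\frac{\log(1+2^t/K)}{Q}.$$
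Hence $db\ge\Lambda/C\ge\ell$, and (4) holds.

In both cases $d,b\le\Lambda$, so the instance is constructed in time polynomial in $N$ and $C$. A factor $2^{o(\Lambda)}=2^{o(C\ell)}$ is at most $N$ once $N$ exceeds a bound depending on $\kappa$, so it is always at most $f(\kappa)N$. An SSTP algorithm with this parameter dependence would therefore place Clique in FPT.

**Theorem 3.** *Let $K(t)$ be regular. Unless FPT = W[1], no algorithm solves, for all $t$, the SSTP instances with inflation 2, at most $t$ distinct terminals, and at most $K(t)$ scenarios in time $2^{o(\Lambda(t,K(t)))}|I|^{O(1)}$. For $K(t)=2^t-1$, this excludes time $2^{o(2^t)}|I|^{O(1)}$.*

## 5 Extensions

### 5.1 Approximating SSTP

Let $0<\varepsilon\le1$ and $k=2^{\lceil1/\varepsilon\rceil}$. We use the following theorem of Borchers and Du [3]. For every terminal set $Z$ in a connected undirected graph, there is a connected hypergraph on $Z$ with hyperedges of size at most $k$ whose minimum Steiner trees cost at most $(1+\varepsilon)\operatorname{st}(Z)$ in total. Lokshtanov et al. [17] used it to reduce STP to its small terminal subsets. In our setting, the right decomposition of each scenario depends on the unknown first stage.

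Call a nonempty subset of $T$ *small* if it has at most $k$ elements. There are at most $t^k$ small sets. A *plan* for $S$ is a pair $\pi=(\mathcal X,\mathcal Y)$ of families of small subsets of $S$ such that the sets $X\in\mathcal X$ and $Y\cup\{r\}$, $Y\in\mathcal Y$, form a connected hypergraph on $S\cup\{r\}$. For a first-stage tree $F$, let
$$\operatorname{cost}_F(\pi)=\sum_{X\in\mathcal X}\operatorname{st}(X)+\sum_{Y\in\mathcal Y}g(V(F),Y).$$
The corresponding edge sets together connect $S$ to $F$, so $\operatorname{cost}_F(\pi)\ge g(V(F),S)$.

Some plan costs at most $(1+\varepsilon)g(V(F),S)$. To see this, contract $F$ into $r$ and apply the theorem to $(S\setminus V(F))\cup\{r\}$. If the tree of a hyperedge avoids $r$, put the hyperedge into $\mathcal X$. Otherwise, remove $r$ from the hyperedge and put the rest, if nonempty, into $\mathcal Y$. Finally, add the singletons of $S\cap V(F)$ to $\mathcal Y$ at no cost.

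Now consider a choice of one plan per scenario. Its *count vector* records, for each small set $Y$, how many of the plans have $Y\in\mathcal Y$. Its *fixed cost* is the sum of $\sum_{X\in\mathcal X}\operatorname{st}(X)$ over all its plans, taken without the weights $w_S$. There are at most $(K+1)^{t^k}\le2^{t^{k+1}}$ count vectors and at most $4^{t^k}$ plans per scenario. Both quantities are additive over the scenarios. By adding one scenario at a time, we can thus store a choice of minimum fixed cost for every attainable count vector.

For each stored choice $(\pi_S)$, we find a tree $F$ minimizing
$$c^0(F)+\sum_Sw_S\operatorname{cost}_F(\pi_S). \tag{6}$$
Up to an additive constant, this has the form (1). Its scenarios are the small sets $Y$, each weighted by the total weight of the scenarios whose plans have $Y\in\mathcal Y$. Their sizes sum to at most $t^{k+1}$, so the algorithm of [16] takes time $2^{O(t^{k+1})}|I|^{O(1)}$. We output the solution with the smallest value of (6).

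Let $F^*$ be optimal, and let $\pi_S^*$ be a cheapest plan for $S$ with respect to $F^*$. Some stored choice $(\pi_S)$ has the same count vector as $(\pi^*_S)$ and no larger fixed cost. Consequently,
$$\sum_S\operatorname{cost}_{F^*}(\pi_S)\le\sum_S\operatorname{cost}_{F^*}(\pi_S^*).$$
Every term on the left is at least the matching term on the right, so the terms are pairwise equal. The weighted sums are then equal as well. For this choice, the value of (6) at $F^*$ is at most $1+\varepsilon$ times the optimum.

**Theorem 4.** *For SSTP with proportional costs and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be computed in time $2^{O(t^{k+1})}|I|^{O(1)}$, where $k=2^{\lceil1/\varepsilon\rceil}$.*

### 5.2 Limits to Approximation

Borchers and Du used weighted binary trees to show that their decomposition needs hyperedges of exponential size. We overlay many such trees along a Reed-Solomon code and obtain a lower bound against arbitrary algorithms.

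We start from the players and wires of Section 4.3 and first create a covering problem with a gap, in the manner of [8,15]. Encode the $\ell$-bit messages by a binary code of length $\lambda\le16\ell^2$ and relative distance at least $1/4$. For instance, read a message as a polynomial of degree less than $\ell$, evaluate it on a field of size $2^j\in[2\ell,4\ell)$, and apply the Hadamard code to each value.

Let $\Omega$ be the set of the $2Q\lambda$ triples $(\nu,i,\beta)$ of a wire, a code position, and a bit. A sender option of $\nu$ *covers* this triple if bit $i$ of its encoded message equals $\beta$. A listener option of $\nu$ covers it if its bit $i$ differs from $\beta$. A consistent selection covers all of $\Omega$. Any other selection misses at least $\lambda/4=|\Omega|/(8Q)$ triples. We may assume that each triple is covered by some option, since otherwise there is no clique.

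Let $h\ge1$ and $s=2^h$. The tree $\mathcal B$ is a complete binary tree with leaves $0,\dots,s-1$, together with a *top* node above its root. The edge above a node costs the number of leaves in the subtree of that node. Thus the edge at the top, the *stem*, costs $s$, and $c(\mathcal B)=s(h+1)$.

Let $p$ be the least prime with $p\ge\max\{s,|\Omega|^{2/s}\}$. Assign distinct polynomials $f_\omega$ over $\mathbb F_p$ of degree less than $s/2$ to the triples $\omega\in\Omega$. Each triple gives a light scenario
$$S_\omega=\{(i,f_\omega(i))\mid 0\le i<s\}$$
of weight $1/(2|\Omega|)$. Two of these polynomials differ at more than $s/2$ of the positions $i$.

Take the selector with $M=s/(4q)$. Whenever an option covers $\omega$, add a copy of $\mathcal B$ with new inner nodes. Its top is that option, and its leaf $i$ is the terminal $(i,f_\omega(i))$. A path that leaves the selector uses a stem of cost $s=4qM$, so Lemma 2 applies.

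Fix a selection path $\Pi$ and an optimal second stage $R$ for $S_\omega$. For every $i$, the set $R$ contains a path $\Gamma_i$ of copy edges from $(i,f_\omega(i))$ to the selector. Projecting all copies onto $\mathcal B$ maps $\Gamma_i$ to a walk from leaf $i$ to the top. Hence every edge of $\mathcal B$ has a preimage in $R$, and $c(R)\ge s(h+1)$. Equality holds if the selection covers $\omega$.

Suppose that it does not. If $R$ contains a selector edge, then $c(R)\ge s(h+1)+M$. Otherwise, $R$ contains the stem of a copy $\mathcal B'$ at a selected option. This copy belongs to a triple $\omega'\ne\omega$. Let $R'$ be the component of $R\cap\mathcal B'$ that contains the stem. Call an edge of $\mathcal B$ *double* if it has at least two preimages in $R$.

Consider a position $i$ with $f_\omega(i)\ne f_{\omega'}(i)$. Let $u$ be the lowest node in the image of $R'$ on the path from leaf $i$ to the top. There are two possibilities.

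- The node $u$ is leaf $i$. Then the edge above it is double. One preimage lies in $R'$, and another is the first edge of $\Gamma_i$.
- The node $u$ is an inner node. Let $e_0$ be its child edge towards leaf $i$, $e_1$ its other child edge, and $e_2$ its parent edge. In $\mathcal B'$, the set $R$ contains $e_2$ but not $e_0$. By optimality, $R$ does not end at an inner node, so it also contains $e_1$ there. The path $\Gamma_i$ first reaches a preimage of $u$ through a preimage of $e_0$, hence in a copy other than $\mathcal B'$. It continues in that copy along $e_1$ or $e_2$. So one of these two edges is double.

In both cases, leaf $i$ lies below a double edge or below the sibling of one. An edge $e$ and its sibling, if it has one, have at most $2c(e)$ leaves below them. As there are more than $s/2$ such positions, the double edges cost more than $s/4\ge M$ in total. We have shown:

**Lemma 4.** *If a selection with path $\Pi$ covers $\omega$, then $g(V(\Pi),S_\omega)=s(h+1)$. Otherwise, $g(V(\Pi),S_\omega)\ge s(h+1)+M$.*

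A selection path costs $s/2$. By Lemmas 2 and 4, the optimal value is $s(h+2)/2$ if $H$ has a clique of size $\kappa$. Otherwise it is larger by at least $M/(16Q)=s/(64qQ)$. A $(1+\varepsilon)$-approximation separates the two cases for
$$\varepsilon=\frac1{64\,qQ\,(h+2)}.$$

Suppose that such an approximation takes time $2^{f(\varepsilon)t^{\eta(\varepsilon)}}|I|^{O(1)}$ with $\eta(\varepsilon)=2^{o(1/\varepsilon)}$. For fixed $\kappa$, we have $\eta(\varepsilon)=2^{o(h)}$. So we can choose $h$, depending only on $\kappa$, with $\eta(\varepsilon)\le s/8$.

The instance is then constructed in time $f_1(\kappa)N^{O(1)}$. Since $|\Omega|\le32Q\ell^2$, it has $t\le sp+1\le f_2(\kappa)\ell^{4/s}$ terminals. The exponential factor is therefore at most
$$2^{f_3(\kappa)\sqrt\ell}\le2^{f_3(\kappa)^2+\ell}\le 2^{f_3(\kappa)^2}\cdot 2N.$$
Here $f_1,f_2,f_3$ are suitable computable functions. Again, Clique would be in FPT.

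**Theorem 5.** *Let $f$ and $\eta$ be computable functions with $\eta(\varepsilon)=2^{o(1/\varepsilon)}$ as $\varepsilon\to0$. Unless FPT = W[1], SSTP with inflation 2 has no approximation scheme with running time $2^{f(\varepsilon)t^{\eta(\varepsilon)}}|I|^{O(1)}$, where the exponent of $|I|$ is independent of $\varepsilon$.*

### 5.3 Directed Graphs and Disconnected First Stages

Theorem 1 also holds for directed graphs, where the first stage is an arborescence rooted in $r$. Let $d^0$ denote directed distances, and let $\operatorname{st}(v,A)$ be the minimum cost of an arborescence from $v$ that reaches $A$, with value $\infty$ if there is none. Equation (2) remains valid, and Section 3 only follows paths away from the root.

Theorems 2, 3, and 5 also hold if the first stage may be an arbitrary edge set. The proof of Lemma 2 does not use the connectivity of the solution it starts from, so our instances have the same optimal value in both models.

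## 6 Conclusion and Outlook

For proportional costs, and assuming FPT ≠ W[1], we determined the price of counting each terminal only once. Exact algorithms need an exponent of order $K\log(1+2^t/K)$, which can reach $2^t$. Approximation schemes with a fixed polynomial dependence on the input size need an exponent of the form $t^{2^{\Theta(1/\varepsilon)}}$.

Our lower bounds use strongly correlated terminals. We do not know whether terminals that appear independently of each other admit a single-exponential algorithm. We also leave open whether Theorems 1 and 4 extend to a disconnected first stage.

## References

1. Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA 2014. LNCS, vol. 8737, pp. 1–12. Springer (2014)
2. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: Fast subset convolution. In: STOC, pp. 67–74. ACM (2007)
3. Borchers, A., Du, D.-Z.: The k-Steiner ratio in graphs. SIAM Journal on Computing 26(3), 857–869 (1997)
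4. Cai, L., Juedes, D.: On the existence of subexponential parameterized algorithms. Journal of Computer and System Sciences 67(4), 789–807 (2003)
5. Cygan, M., Pilipczuk, M., Pilipczuk, M.: Known algorithms for Edge Clique Cover are probably optimal. SIAM Journal on Computing 45(1), 67–83 (2016)
6. Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
7. Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks 1(3), 195–207 (1971)
8. Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM 45(4), 634–652 (1998)
9. Foucaud, F., Galby, E., Khazaliya, L., Li, S., Mc Inerney, F., Sharma, R., Tale, P.: Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. arXiv:2307.08149 (2023)
10. Fuchs, B., Kern, W., Mölle, D., Richter, S., Rossmanith, P., Wang, X.: Dynamic programming for minimum Steiner trees. Theory of Computing Systems 41(3), 493–500 (2007)
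11. Fukuda, K.: From the zonotope construction to the Minkowski addition of convex polytopes. Journal of Symbolic Computation 38(4), 1261–1272 (2004)
12. Gupta, A., Hajiaghayi, M.T., Kumar, A.: Stochastic Steiner tree with non-uniform inflation. In: APPROX/RANDOM 2007. LNCS, vol. 4627, pp. 134–148. Springer (2007)
13. Gupta, A., Pál, M., Ravi, R., Sinha, A.: Boosted sampling: Approximation algorithms for stochastic optimization. In: STOC, pp. 417–426. ACM (2004)
14. Gupta, A., Ravi, R., Sinha, A.: LP rounding approximation algorithms for stochastic network design. Mathematics of Operations Research 32(2), 345–364 (2007)
15. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. Journal of the ACM 66(5), article 33 (2019)
16. Kurz, D., Mutzel, P., Zey, B.: Parameterized algorithms for stochastic Steiner tree problems. In: MEMICS 2012. LNCS, vol. 7721, pp. 143–154. Springer (2013)
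17. Lokshtanov, D., Panolan, F., Ramanujan, M.S., Saurabh, S.: Lossy kernelization. In: STOC, pp. 224–237. ACM (2017)
18. Molter, H.: Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080 (2026)
19. Ravi, R., Sinha, A.: Hedging uncertainty: Approximation algorithms for stochastic optimization problems. Mathematical Programming 108(1), 97–114 (2006)
20. Van de Voorde, L., Verbeken, B., Ginis, V.: Steiner tree parameterized by multiway cut: Single-exponential time and polynomial space. arXiv:2610.41519 (2026)
21. Zey, B.: ILP formulations for the two-stage stochastic Steiner tree problem. arXiv:1611.04324 (2016)
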